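# Recognition without Recall in Bidirectional Associative Memory: the $N^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidirectional associative memory (BAM) with two layers of $N$ units and correlation learning retrieves a number of pattern pairs proportional to $N$. We ask how many pairs it can hold and still decide whether a key, shown without its partner, is one of the stored keys. For independent unbiased binary patterns and $N\to\infty$, we prove that the answer is of order $N^{3/2}$, and we find the constant. Suppose that $\theta N^{3/2}$ pairs are stored and that a genuine key has a fixed overlap $m>0$ with its pattern. The best test computable from the weights then performs like a test between two unit Gaussians whose means differ by $m^2/(\sqrt2\,\theta)$. The energy of the network after its first update attains 93.6% of this capacity. At the same load, no procedure recalls the partner with expected overlap larger than $O(N^{-1/4})$. The main step is a second-order entropy estimate for one column of the weight matrix.

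## I. Introduction

Bidirectional associative memory (BAM) [1] is a two-layer network that stores pairs of patterns in one correlation matrix. A key is presented to the first layer, activity passes back and forth, and the partner of the key is expected to appear in the second layer.

An autocorrelation associative memory of $N$ units has a second use besides retrieval. The energy of a presented pattern indicates whether that pattern has been stored. This test works for about $0.023N^2$ patterns at an error rate of 1%, far beyond the retrieval capacity [2,3]. A BAM that is shown both members of a pair can use its energy in the same way. Normally, however, it is shown only one member, and every weight involves a unit of the other layer.

The theory of BAM has concentrated on retrieval. Haines and Hecht-Nielsen found an error-free capacity of order $N/\log N$ [4]. The equilibrium states were studied by the replica method [5–7], which gives the relative capacity $0.1998N$ for equal layers. Shouno, Kido and Okada [8] obtained the same value by self-consistent signal-to-noise analysis, and described the retrieval process by statistical neurodynamics. Recent sharp thresholds for linear heteroassociative memories [9,10] also concern recall.

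In the simulations of [8], a failed retrieval also ends in a stable state. Convergence therefore does not certify that the key was a stored one. This suggests a question that, to our knowledge, has not been asked: **up to what load can a BAM tell whether it has seen a key before?**

In this paper we answer it for independent unbiased binary patterns and large layers of $cN$ and $\tilde cN$ units. Let a genuine key have a fixed overlap $m>0$ with its pattern. If both kinds of error must be below 1%, the largest possible number of stored pairs is asymptotically

$$p\simeq 0.152\;m^2c\sqrt{\tilde c}\;N^{3/2}.$$

No function of the weights and the key does better, whatever its computational cost. We also let the test see $s$ components of the partner. The capacity is then of order $N(\sqrt N+s)$, which interpolates between $N^{3/2}$ and $N^2$.

The test that attains the bound is simple, and we do not claim its principle as new. Related tests detect an individual from pooled genetic data [11] or from regression coefficients for many traits [12]. Our main contribution is the proof of optimality. Two obvious approaches to it fail.

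- One cannot replace the weights by independent Gaussians. Even for Gaussian patterns, that approximation requires $p\gg N^2$ [14].
- One cannot simplify the problem by revealing the other keys. The weights modulo 4 would then determine the remaining key up to sign.

Instead we bound the information about all keys together and divide it equally among them. This leads to the entropy of the outcomes of random coin weighings, an object that goes back to [15]. We need that entropy to second order. We obtain it by adding one row at a time, as Bubeck and Ganguly did for Wishart matrices [13], and by an entropy-increment argument related to the area theorem of coding theory [16].

Section II formulates the problem. Section III analyzes one round trip of the network, and Section IV bounds the information in the weights. The theorems are stated and proved in Section V. The entropy estimate is proved in the appendices.

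## II. Formulation

The first layer has $n$ units and the second has $\tilde n$. The stored pairs are $(\xi^\mu,\tilde\xi^\mu)$, $\mu=1,\dots,p$, and all their components are independent uniform signs. We write $\Xi$ for the collection of all keys $\xi^\mu$. Omitting a constant factor, the weights are

$$J_{ij}=\sum_{\mu=1}^p\xi_i^\mu\tilde\xi_j^\mu. \tag{1}$$

Given a key $x$, the network sets the second layer to $\operatorname{sgn}(J^{\mathsf T}x)$ and then updates the layers alternately. Unless stated otherwise, limits are taken with

$$n\to\infty,\qquad (\log n)^2\ll\tilde n\ll n^2. \tag{2}$$

This includes the scaling $n=cN$, $\tilde n=\tilde cN$ of [8]. Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\Phi$ for the standard normal distribution function.

Fix $m\in(0,1]$. A *degraded copy* of a vector is obtained by reversing each component independently with probability $(1-m)/2$. A *probe* consists of $x\in\{\pm1\}^n$ and signs $\tilde x_1,\dots,\tilde x_s$, where $0\le s\le\tilde n$. The main case is $s=0$, in which only a key is shown. There are two hypotheses.

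- Under $P_1$, $x$ is a degraded copy of $\xi^1$, and $\tilde x_j=\tilde\xi^1_j$ for $j\le s$.
- Under $P_0$, the probe is uniform and independent of all stored patterns.

A *test* is any function of $J$ and the probe, possibly randomized, that accepts or rejects. Its *hit rate* and *false-alarm rate* are its acceptance probabilities under $P_1$ and $P_0$.

As a law of $J$ and the probe, $P_0$ is the product of the two marginals of $P_1$. Hence $\mathrm{KL}(P_1\|P_0)$ is the mutual information between the probe and $J$.

The results are expressed through

$$v_1=\frac{n^2\tilde n}{2p^2},\qquad v_2=\frac{ns}{p},\qquad d^2=m^4v_1+m^2v_2. \tag{3}$$

If $v_1$ is bounded, then (2) implies

$$n\log p=o(p),\qquad \tilde n=o(p). \tag{4}$$

## III. Signal-to-noise analysis of one round trip

The normalized input to unit $j$ of the second layer is

$$h_j=\frac{1}{\sqrt{np}}\sum_iJ_{ij}x_i=\sum_\mu u_\mu\tilde\xi^\mu_j,\qquad u_\mu=\frac{\xi^\mu\cdot x}{\sqrt{np}}.$$

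Given $\Xi$ and $x$, these inputs are independent and have mean square $|u|^2$.

Under $P_0$, the $u_\mu$ are independent, with $Eu_\mu^2=1/p$ and $Eu_\mu^4\le3/p^2$. Under $P_1$ the same holds for $\mu\ge2$, while $u_1=(m+o_P(1))\sqrt{n/p}$. Thus

$$|u|^2=\begin{cases}1+O_P(p^{-1/2})&\text{under }P_0,\\[2pt] 1+(m^2+o_P(1))\,n/p+O_P(p^{-1/2})&\text{under }P_1.\end{cases} \tag{5}$$

A stored key therefore raises the mean square input by about $m^2n/p$. Averaging over the second layer measures this quantity with error of order $\tilde n^{-1/2}$. This comparison is the origin of the scale $p\asymp n\sqrt{\tilde n}$.

Define

$$S_1=\frac n{2p}\sum_{j\le\tilde n}(h_j^2-1),\qquad S_2=\sqrt{\frac np}\sum_{j\le s}\tilde x_jh_j,$$

$$\Lambda=m^2S_1+mS_2,\qquad R=S_1+S_2,\qquad A=\frac{\sum_j\bigl(|h_j|-\sqrt{2/\pi}\bigr)}{\sqrt{\tilde n(1-2/\pi)}}.$$

Both $S_1$ and $A$ measure how strongly the returning input agrees with the key. The first is an increasing affine function of $x^{\mathsf T}JJ^{\mathsf T}x$, the agreement for a linear second layer. The second is an increasing affine function of $x^{\mathsf T}J\operatorname{sgn}(J^{\mathsf T}x)$, which is minus the energy of the BAM after its first update.

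**Lemma 1.** *Suppose that $v_1$ and $v_2$ converge to finite limits, denoted by the same letters, and put $v=v_1+v_2$.*

*(a) Under $P_0$, let $y,y'$ be conditionally independent degraded copies of $x$. Then $(\Lambda(x),R(y),R(y'))$ converges in law to $(G_0,\,G_0+G_1,\,G_0+G_2)$. Here $G_0,G_1,G_2$ are independent centered Gaussians with variances $d^2$, $v-d^2$ and $v-d^2$.*

*(b) Under $P_1$, $\Lambda$ converges in law to $\mathcal N(d^2,d^2)$.*

*(c) If $s=0$, then under $P_0$ the pair $(\Lambda,A)$ converges to a centered Gaussian pair. The limit of $A$ has variance 1, and the covariance is $d/\sqrt{\pi-2}$.*

*Proof.* Condition on $\Xi$ and the first-layer probes. Each statistic is then a sum over $j$ of independent terms.

We have $\sum_\mu u_\mu^4\to0$ in probability under both hypotheses. Under $P_0$, the inner product of the vectors $u$ for two probes is their overlap plus $O_P(p^{-1/2})$. That overlap tends to $m$ for $(x,y)$ and $(x,y')$, and to $m^2$ for $(y,y')$.

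The inputs to a single unit therefore converge to standard Gaussians with these correlations. By Khintchine's inequality, the convergence includes all moments. For two probes with limiting overlap $\varrho$, the covariance of their statistics $S_1$ tends to $\varrho^2v_1$, and that of their statistics $S_2$ tends to $\varrho v_2$. The mixed covariances tend to zero.

The fourth moments of the summands of $S_1$ and $S_2$ add up to $O(\tilde nn^4/p^4+sn^2/p^2)=o(1)$. So Lyapunov's central limit theorem applies.

It remains to find the conditional means. That of $S_1$ is $(n\tilde n/2p)(|u|^2-1)$. By (4) and (5), it tends to $0$ under $P_0$ and to $m^2v_1$ under $P_1$. That of $S_2$ is $0$ under $P_0$, and is $s\sqrt{n/p}\,u_1\to mv_2$ under $P_1$. This proves (a) and (b).

For (c), the mean central limit theorem [17] gives

$$\Bigl|E\bigl[\,|h_j|\,\big|\,u\bigr]-\sqrt{2/\pi}\,|u|\Bigr|\le\frac{\sum_\mu|u_\mu|^3}{|u|^2}=O_P(p^{-1/2}).$$

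Since $\tilde n=o(p)$, the conditional mean of $A$ tends to zero. For a standard Gaussian $G$, the correlation coefficient of $|G|$ and $G^2$ is $1/\sqrt{\pi-2}$. Lyapunov's theorem now gives (c). ∎

We will use the following bound twice. If $W$ is a weighted sum of independent uniform signs with variance at most $\sigma^2$, then

$$Ee^{\lambda W^2}\le(1-2\lambda\sigma^2)^{-1/2},\qquad 0\le\lambda<1/(2\sigma^2). \tag{6}$$

To see this, write $e^{\lambda W^2}=E_Ge^{\sqrt{2\lambda}\,GW}$ and use $\cosh t\le e^{t^2/2}$.

**Lemma 2.** *(a) If $d\to\infty$, there are tests whose hit rate tends to 1 and whose false-alarm rate tends to 0.*

*(b) Suppose that $m=1$, $s=0$, $v_1\to\infty$ and (4) holds. Then there are tests whose hit rate tends to 1 and whose false-alarm rate is at most $\exp\{-(1-o(1))v_1/2\}$.*

*Proof.* Put $V=\tilde n^{-1}\sum_jh_j^2$, so that $V=|u|^2(1+O_P(\tilde n^{-1/2}))$. If $v_1\to\infty$, then $p^{-1/2}+\tilde n^{-1/2}=o(n/p)$. By (5), $(V-1)p/n$ then tends to $0$ under $P_0$ and to $m^2$ under $P_1$.

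If $v_2\to\infty$, Chebyshev's inequality shows that $S_2/v_2$ tends to $0$ under $P_0$ and to $m$ under $P_1$. Using $V$ when $v_1\ge v_2$ and $S_2$ otherwise proves (a).

For (b), fix $0<\eta<1/2$ and accept when $V\ge1+(1-\eta)n/p$. The hit rate tends to 1. By (6) and Chernoff's bound, an average of $k$ independent variables $W^2$ exceeds $\sigma^2(1+t)$ with probability at most $\exp\{-\tfrac k2(t-\log(1+t))\}$.

Apply this first to the event $|u|^2>1+\eta n/p$, with $k=p$. Outside that event, apply it to $V$, with $k=\tilde n$. The false-alarm rate is at most

$$\exp\Bigl\{-(1+o(1))\frac{\eta^2n^2}{4p}\Bigr\}+\exp\Bigl\{-(1+o(1))(1-2\eta)^2\frac{v_1}2\Bigr\}.$$

The first term is negligible because $\tilde n=o(p)$. Let $\eta\to0$ slowly. ∎

## IV. Information carried by the connection weights

Consider one column of $J$. Let $\xi_i=(\xi_i^\mu)_{\mu\le p}$, and let $\tau=(\tilde\xi_j^\mu)_{\mu\le p}$ for a fixed $j$. The column is $z=(z_1,\dots,z_n)$, where $z_i=\xi_i\cdot\tau$.

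Let $b$ be the probability mass function of a sum of $p$ uniform signs. Its entropy is

$$B_p=\tfrac12\log(\pi ep/2)+o(1).$$

Write $\operatorname{par}(\tau)=\prod_\mu\tau_\mu$. Since $(p-z_i)/2$ is the Hamming distance between $\xi_i$ and $\tau$,

$$(-1)^{(p-z_i)/2}=\operatorname{par}(\xi_i)\operatorname{par}(\tau). \tag{7}$$

Given the keys, one bit of every entry after the first is therefore predictable. For $1\le k\le n$, we define the remaining entropy deficit $\Delta_k(p)$ by

$$H(z_1,\dots,z_k\mid\Xi)=kB_p-(k-1)\log2-\Delta_k(p). \tag{8}$$

**Proposition 3.** *Suppose only that $n\to\infty$ and $n\log p=o(p)$. Then*

$$I(\tau_1;z\mid\Xi)\le(1+o(1))\frac n{2p},\qquad \Delta_n(p)\le(1+o(1))\frac{n^2}{4p}. \tag{9}$$

The first inequality is proved in Appendix A and the second in Appendix B. For comparison, $n^2/4p$ is the leading term of $-\frac12\log\det(\Sigma/p)$, where $\Sigma_{ik}=\xi_i\cdot\xi_k$. This is the entropy that a Gaussian column loses through its correlations. Apart from (7), the discrete column loses no more to this order.

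**Proposition 4.** *Under the assumptions of Proposition 3, for every $\tilde n$, $s$ and $m$,*

$$\mathrm{KL}(P_1\|P_0)\le\frac{n\log2}{p}+(1+o(1))\,\frac{v_1+v_2}2. \tag{10}$$

*Proof.* Degrading the key cannot increase information, so we may take $m=1$.

Reveal the parities of the $n+\tilde n$ vectors $\xi_i$ and $\tilde\xi_j=(\tilde\xi_j^\mu)_\mu$. By (7), they determine a fair bit that is a function of $J_{ij}$. Hence

$$H(J)\le(n+\tilde n)\log2+n\tilde n(B_p-\log2).$$

Given $\Xi$, the columns are independent, so $H(J\mid\Xi)=\tilde nH(z\mid\Xi)$. Subtracting and using (8), we get

$$I(\Xi;J)\le n\log2+\tilde n\Delta_n(p). \tag{11}$$

The keys are independent and play symmetric roles. Therefore

$$I(\xi^1;J)=\frac1p\sum_\mu I(\xi^\mu;J)\le\frac1p\,I(\Xi;J). \tag{12}$$

The partner is independent of $\Xi$, and so

$$I(\tilde\xi^1_{1},\dots,\tilde\xi^1_s;J\mid\xi^1)\le I(\tilde\xi^1_{1},\dots,\tilde\xi^1_s;J\mid\Xi)=s\,I(\tau_1;z\mid\Xi).$$

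By the chain rule, $\mathrm{KL}(P_1\|P_0)$ is the sum of the left sides of the last two displays. Now apply (9) and (11). ∎

## V. Result

**Theorem 1 (recognition capacity).** *Assume (2), and fix $m\in(0,1]$ and $f\in(0,1)$. Let $p\ge1$ and $0\le s\le\tilde n$ depend arbitrarily on $n$. Among all tests with false-alarm rate at most $f$, the largest hit rate is*

$$\Phi\bigl(d+\Phi^{-1}(f)\bigr)+o(1),\qquad d^2=\frac{m^4n^2\tilde n}{2p^2}+\frac{m^2ns}{p}. \tag{13}$$

*If $d$ has a finite positive limit, a threshold on $\Lambda$ attains this rate. If in addition $s=0$, a threshold on the energy after the first update attains (13) with $d$ replaced by $d/\sqrt{\pi-2}$.*

*Proof.* By passing to subsequences, we may assume either that $d\to\infty$ or that $v_1$ and $v_2$ converge to finite limits. The first case is Lemma 2(a).

In the second case (4) holds, so Proposition 4 applies. If $v=v_1+v_2$ tends to zero, Pinsker's inequality shows that the total variation distance between $P_1$ and $P_0$ tends to zero. This gives (13). Assume from now on that the limit $v$ is positive, and let $L_m=dP_1/dP_0$.

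*Exact keys.* Take $m=1$, so that $\Lambda=R$ and $d^2=v$. Let $[r]_M$ denote $r$ clipped to $[-M,M]$. Let $Q_M$ have density proportional to $e^{[R]_M}$ with respect to $P_0$. Then

$$\mathrm{KL}(P_1\|Q_M)=\mathrm{KL}(P_1\|P_0)-E_1[R]_M+\log E_0e^{[R]_M}.$$

Let $n\to\infty$ and then $M\to\infty$. By (10), the first term is asymptotically at most $v/2$. By Lemma 1, the other two tend to $-v$ and $v/2$. The relative entropy thus tends to zero. With $g_M(r)=e^{[r]_M-v/2}$, Pinsker's inequality gives

$$\lim_{M\to\infty}\limsup_{n\to\infty}E_0\bigl|L_1-g_M(R)\bigr|=0. \tag{14}$$

*Degraded keys.* The transition kernel that degrades a key is symmetric. Hence

$$L_m(J,x,\tilde x)=E_0\bigl[L_1(J,y,\tilde x)\mid J,x,\tilde x\bigr],$$

where $y$ is a degraded copy of $x$. Conditional expectation contracts $L^1$. By (14), we may therefore replace $L_1(J,y,\tilde x)$ by $g_M(R(y))$, with an error that vanishes in the same double limit.

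Put $\bar g_M(\lambda)=Eg_M(\lambda+G_1)$, with $G_1$ as in Lemma 1. The mean square of $E_0[g_M(R(y))\mid J,x,\tilde x]-\bar g_M(\Lambda)$ equals

$$E_0\Bigl[\bigl(g_M(R(y))-\bar g_M(\Lambda)\bigr)\bigl(g_M(R(y'))-\bar g_M(\Lambda)\bigr)\Bigr].$$

By Lemma 1(a), this tends to zero. As $M\to\infty$, $\bar g_M(\lambda)$ tends to $e^{\lambda-d^2/2}$ locally uniformly. Since $\Lambda$ is tight, we conclude that

$$\log L_m=\Lambda-\frac{d^2}2+o_P(1)\qquad\text{under }P_0. \tag{15}$$

*The tests.* By (15), $L_m$ converges in law under $P_0$ to $e^{G_0-d^2/2}$. This limit has mean one, so $L_m$ is uniformly integrable. The Neyman–Pearson lemma now gives (13), and Lemma 1 shows that a threshold on $\Lambda$ attains it.

For the energy we use Le Cam's third lemma [18, Ch. 6]. It states that, given (15), a statistic that is jointly Gaussian with $\Lambda$ in the limit under $P_0$ is shifted under $P_1$ by their covariance. By Lemma 1(c), the limit of $A$ under $P_1$ is $\mathcal N(d/\sqrt{\pi-2},1)$. ∎

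Both error rates can be 1% when $d=2\Phi^{-1}(0.99)\approx4.653$. For $s=0$, this gives the capacity $0.152\,m^2n\sqrt{\tilde n}$ quoted in Section I. The energy attains the fraction $1/\sqrt{\pi-2}\approx0.936$ of it. For $n=\tilde n=10^4$, the size simulated in [8], and $m=1$, the asymptotic formulas give about 150,000 pairs for recognition and 2,000 for retrieval.

Formula (13) also shows that $o(\sqrt{\tilde n})$ components of the partner are asymptotically useless. For $s=\tilde n$, it shows that the usual energy test for a complete pair is optimal.

**Remark.** For $s=0$ and $n,\tilde n\asymp N$, no additive local learning rule has a larger capacity. Such a rule produces weights $\sum_\mu\phi_{ij}(\xi_i^\mu,\tilde\xi_j^\mu)$ for fixed functions $\phi_{ij}$. These weights are determined by $J$ and $Y=(\sum_\mu\xi^\mu,\sum_\mu\tilde\xi^\mu)$. When $p\gtrsim N^{3/2}$, we have $H(Y)\le(n+\tilde n)\log(p+1)=o(p)$. Replacing $J$ by $(J,Y)$ in (12) thus changes the bound by $o(1)$, and the proof of Theorem 1 is unchanged.

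Below the capacity, we can say how rarely a new key need be accepted.

**Theorem 2 (false alarms).** *Let $m=1$ and $s=0$. Assume (2), (4) and $v_1\to\infty$; for $n,\tilde n\asymp N$, this means $N\log N\ll p\ll N^{3/2}$. Then*

$$I(\xi^1;J)=(1+o(1))\frac{n^2\tilde n}{4p^2}.$$

*Among tests whose hit rate tends to 1, the smallest false-alarm rate is $\exp\{-(1+o(1))\,n^2\tilde n/4p^2\}$.*

*Proof.* For any test with hit rate $\beta$ and false-alarm rate $f$, the data-processing inequality gives

$$I(\xi^1;J)\ge\beta\log(1/f)-\log2.$$

Proposition 4 bounds the left side by $(1+o(1))v_1/2$. The tests of Lemma 2(b) make the right side at least $(1-o(1))v_1/2$. Both claims follow. ∎

The last theorem shows that this recognition takes place without recall.

**Theorem 3 (recall).** *Suppose that $n\to\infty$ and $n\log p=o(p)$. Let $\hat\xi\in\{\pm1\}^{\tilde n}$ be computed in any way from $J$ and all the keys. Then*

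$$E\,\frac{\hat\xi\cdot\tilde\xi^1}{\tilde n}\le(1+o(1))\sqrt{\frac{2n}{\pi p}}.$$

*The first update of the BAM from the key $\xi^1$ attains this value.*

*Proof.* Given $\Xi$, the columns of $J$ are independent. The best expected overlap is therefore $E|\bar\tau_1|$, where $\bar\tau_1=E[\tau_1\mid\Xi,z]$. By Pinsker's inequality and (9), $E\bar\tau_1^2\le(1+o(1))n/p$.

Put $t=p^{-1}\sum_i\xi_i^1z_i$. Then $pt$ is $n\tau_1$ plus a sum of $n(p-1)$ uniform signs that are independent of each other and of $\tau_1$. Hence

$$E[\bar\tau_1t]=E[\tau_1t]=\frac np,\qquad Et^2=(1+o(1))\frac np.$$

It follows that $E(\bar\tau_1-t)^2=o(n/p)$. Consequently, both $E|\bar\tau_1|$ and $E[\tau_1\operatorname{sgn}t]=E[\bar\tau_1\operatorname{sgn}t]$ equal $E|t|+o(\sqrt{n/p})$. The central limit theorem gives $E|t|=(1+o(1))\sqrt{2n/\pi p}$. ∎

## VI. Conclusion

For unbiased random patterns and layers of comparable size, a BAM recognizes a key on its own up to a load of order $N^{3/2}$. This lies between the linear capacity for retrieval and the quadratic capacity for recognizing a complete pair. We determined the optimal error rates at this load. The energy after one update is nearly optimal, and further reverberation cannot raise the capacity above (13).

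The capacity for the key alone is proportional to $n\sqrt{\tilde n}$. Recognition therefore depends on the direction of use and is better from the larger layer. Our proofs do not cover biased or sparse patterns, learning rules that are not additive and local, or layer sizes outside (2).

## References

1. B. Kosko, Bidirectional associative memories, *IEEE Trans. Syst. Man Cybern.* **18**, 49 (1988).
2. R. Bogacz, M. W. Brown and C. Giraud-Carrier, Model of familiarity discrimination in the perirhinal cortex, *J. Comput. Neurosci.* **10**, 5 (2001).
3. A. Greve, D. C. Sterratt, D. I. Donaldson, D. J. Willshaw and M. C. W. van Rossum, Optimal learning rules for familiarity detection, *Biol. Cybern.* **100**, 11 (2009).
4. K. Haines and R. Hecht-Nielsen, A BAM with increased information storage capacity, *Proc. IEEE Int. Conf. Neural Networks* (1988).
5. J. Kurchan, L. Peliti and M. Saber, A statistical investigation of bidirectional associative memories (BAM), *J. Phys. I France* **4**, 1627 (1994).
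6. T. Tanaka, S. Kakiya and Y. Kabashima, Capacity analysis of bidirectional associative memory, *Proc. ICONIP* (2000).
7. A. Barra, G. Catania, A. Decelle and B. Seoane, Thermodynamics of bidirectional associative memories, arXiv:2211.09694.
8. H. Shouno, S. Kido and M. Okada, Analysis of bidirectional associative memory using SCSNA and statistical neurodynamics, arXiv:cond-mat/0402126.
9. N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu, Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning, arXiv:2605.05189.
10. A. Giorlandino, S. Goldt and A. Maillard, Factual recall in linear associative memories: sharp asymptotics and mechanistic insights, arXiv:2605.10795.
11. S. Sankararaman, G. Obozinski, M. I. Jordan and E. Halperin, Genomic privacy and limits of individual detection in a pool, *Nat. Genet.* **41**, 965 (2009).
12. H. K. Im, E. R. Gamazon, D. L. Nicolae and N. J. Cox, On sharing quantitative trait GWAS results in an era of multiple-omics data and the limits of genomic privacy, *Am. J. Hum. Genet.* **90**, 591 (2012).
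13. S. Bubeck and S. Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, *Int. Math. Res. Not.* **2018**, 588.
14. M. Brennan, G. Bresler and B. Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv:2103.14011.
15. P. Erdős and A. Rényi, On two problems of information theory, *Publ. Math. Inst. Hungar. Acad. Sci.* **8**, 229 (1963).
16. C. Méasson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, *IEEE Trans. Inf. Theory* **54**, 5277 (2008).
17. L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.* **38**, 1672 (2010).
18. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

## Appendix A: Overlap of two solutions for one column

Let $\nu_k$ be the conditional law of $\tau$ given $\xi_i$ and $z_i$ for $i\le k$, where $k\ge1$. It is uniform on the solutions of the $k$ equations $\xi_i\cdot\tau=z_i$. By (7), all these solutions have the same parity. Let $\tau'$ be a conditionally independent sample from $\nu_k$, and put $q_k=\tau\cdot\tau'/p$.

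We first record the chain rule for the deficit. We have $\Delta_1=0$. Given the first $k$ equations and $\operatorname{par}(\xi_{k+1})$, the entry $z_{k+1}$ has law $2b$ on the residue class prescribed by (7). Its conditional entropy is therefore $B_p-\log2$, and

$$\Delta_{k+1}-\Delta_k=I\bigl(z_{k+1};\xi_{k+1}\bigm|\operatorname{par}(\xi_{k+1}),\,(\xi_i,z_i)_{i\le k}\bigr)\ge0. \tag{A1}$$

In particular, $\Delta_k\ge0$.

Next, fix two sign vectors $\tau,\tau'$ at even Hamming distance $a=p(1-q)/2$, and let $\xi$ be uniform. Then

$$\sum_\zeta\frac{P(\xi\cdot\tau=\xi\cdot\tau'=\zeta)}{2b(\zeta)}=T(q):=\frac{p+1}{p(1-q)+2}\le\min\Bigl\{\frac1{1-q},\,p\Bigr\}. \tag{A2}$$

For odd $a$, the sum is zero.

To prove (A2), take $\tau=(1,\dots,1)$ and sum over the number $j$ of minus signs in $\xi$. Using $\binom pj^{-1}=(p+1)\int_0^1t^j(1-t)^{p-j}\,dt$, twice the left side equals

$$\sum_j\frac{\binom a{a/2}\binom{p-a}{j-a/2}}{\binom pj}=(p+1)\binom a{a/2}\int_0^1\bigl(t(1-t)\bigr)^{a/2}dt=\frac{p+1}{a+1}.$$

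**Lemma 5.** *If $p\ge5$, $k\ge1$ and $32k\log p\le p$, then*

$$\frac p{16}Eq_k^2+\Delta_k(p)\le2+\frac{4k^2}p,\qquad P\bigl(q_k>\tfrac12\bigr)\le e^{-p/16}. \tag{A3}$$

*Proof.* Write $q=q_k$ and $z_i'=\xi_i\cdot\tau'$. Let $w$ be the conditional probability, given $\Xi$, of the observed value of $(z_1,\dots,z_k)$. The equations have $2^pw$ solutions.

The joint law of $(\Xi,\tau,\tau')$ thus has density $w^{-1}\prod_{i\le k}\mathbf 1\{z_i=z_i'\}$ with respect to the uniform law $U$. Under $U$, the rows $\xi_i$ are independent given $\tau,\tau'$. So (A2) and (6) give

$$E\Bigl[e^{pq^2/4}\,w\prod_{i\le k}\frac1{2T(q)b(z_i)}\Bigr]=E_U\Bigl[e^{pq^2/4}\prod_{i\le k}\frac{\mathbf 1\{z_i=z_i'\}}{2T(q)b(z_i)}\Bigr]\le E_Ue^{pq^2/4}\le\sqrt2.$$

Apply Jensen's inequality to the logarithm. We have $E\log w=-H(z_1,\dots,z_k\mid\Xi)$ and $E\log b(z_i)=-B_p$. By (8),

$$\frac p4Eq^2+\Delta_k\le\frac32\log2+kE\log T(q).$$

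For $q\le1/2$ we have $\log T\le q+q^2$. For $q>1/2$ we have $\log T\le\log p\le4q^2\log p$. In both cases,

$$k\log T\le k|q|+\frac{pq^2}8\le\frac{4k^2}p+\frac{3pq^2}{16}.$$

This proves the first inequality.

By Hoeffding's inequality, at most $2^pe^{-p/8}$ vectors have overlap greater than $1/2$ with $\tau$. Given $\Xi$, the expectation of $1/w$ is the number of possible values of $(z_1,\dots,z_k)$, which is at most $(p+1)^k$. Hence

$$P\bigl(q>\tfrac12\bigr)\le e^{-p/8}E[1/w]\le(p+1)^ke^{-p/8}\le e^{-p/16}.\qquad∎$$

Lemma 5 gives the right order for $\Delta_k$, but not the right constant. It is nevertheless accurate enough to give a sharp bound on the mean overlap.

**Lemma 6.** *If $n\to\infty$ and $n\log p=o(p)$, then, uniformly for $1\le k\le n$,*

$$Eq_k\le2I(\tau_1;z_1,\dots,z_k\mid\Xi)\le\frac kp+o\Bigl(\frac np\Bigr). \tag{A4}$$

*Proof.* By symmetry among the coordinates, $Eq_k$ is the mean square of the $\nu_k$-mean of $\tau_1$. The first inequality is therefore Pinsker's.

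Fix $0<\eta<1/2$ and put $l=\lceil\eta p\rceil$. The signs $\tau_1,\dots,\tau_l$ are independent and play symmetric roles. Revealing them leaves the same problem with $p-l$ pairs. Thus

$$\begin{aligned}
l\,I(\tau_1;z_1,\dots,z_k\mid\Xi)&\le I(\tau_1,\dots,\tau_l;z_1,\dots,z_k\mid\Xi)\\
&=k(B_p-B_{p-l})+\Delta_k(p-l)-\Delta_k(p)\\
&\le\frac k2\log\frac1{1-\eta}+o(n).
\end{aligned}$$

The last line uses $\Delta_k(p)\ge0$ and Lemma 5 with $p-l$ in place of $p$. Divide by $l$, let $n\to\infty$, and then let $\eta\to0$. ∎

The case $k=n$ is the first inequality of Proposition 3.

## Appendix B: Information in one more entry

We now bound the increment (A1) in terms of the overlap.

**Lemma 7.** *Let $p\ge5$, and let $\nu$ be a probability measure on one parity class of $\{\pm1\}^p$. Write $\langle\cdot\rangle$ for the average over independent $\tau,\tau'\sim\nu$, and put $q=\tau\cdot\tau'/p$ and $\bar q=\langle q\rangle$. If $\xi$ is uniform and independent of $\tau$, then*

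$$I\bigl(\xi\cdot\tau;\xi\bigm|\operatorname{par}(\xi)\bigr)\le\frac{\bar q}2+12\,\bar q^{3/2}+5\langle q^2\rangle+3p\,\bigl\langle\mathbf 1\{q>\tfrac12\}\bigr\rangle. \tag{B1}$$

*Proof.* Put $\zeta=\xi\cdot\tau$ and $\bar\tau=\langle\tau\rangle$, so that $\bar q=|\bar\tau|^2/p\ge0$.

Let $E_*$ denote expectation when $\xi$ and $\zeta$ keep their conditional laws given $\operatorname{par}(\xi)$ but are made conditionally independent. Relative to this law, the true law has density

$$K=\frac{P(\zeta\mid\xi)}{2b(\zeta)}.$$

The information in (B1) is $E_*[K\log K]$. By (A2),

$$E_*K^2=\langle T(q)\rangle\le1+\bar q+2\langle q^2\rangle+p\,\bigl\langle\mathbf 1\{q>\tfrac12\}\bigr\rangle. \tag{B2}$$

We separate the leading part of $K-1$ by writing

$$K-1=\ell+\rho,\qquad \ell=\frac{\zeta\,(\xi\cdot\bar\tau)}p.$$

Conditioning on a parity does not change the mean of a polynomial of degree less than $p$. Therefore

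$$E_*\ell=0,\qquad E_*\ell^2=\bar q,\qquad E_*\ell^4\le9\bar q^2.$$

Under the true law,

$$E_*[K\ell]=\frac1pE\bigl[(\xi\cdot\tau)(\xi\cdot\bar\tau)\bigr]=\bar q.$$

Thus $\rho$ is orthogonal to $\ell$, and (B2) gives

$$E_*\rho^2=E_*(K-1)^2-\bar q\le2\langle q^2\rangle+p\,\bigl\langle\mathbf 1\{q>\tfrac12\}\bigr\rangle. \tag{B3}$$

For $t\ge-1$,

$$(1+t)\log(1+t)-t\le\tfrac12t^2+\tfrac12\min\{t^2,|t|^3\}.$$

Indeed, for $t\ge0$ the left side is at most $t^2/2$, and for $t<0$ it equals $\sum_{j\ge2}|t|^j/(j(j-1))$.

Take $t=\ell+\rho$. Since $|t|\le2\max\{|\ell|,|\rho|\}$, the minimum is at most $8|\ell|^3+4\rho^2$. By the Cauchy–Schwarz inequality, $E_*|\ell|^3\le3\bar q^{3/2}$. Hence

$$E_*[K\log K]\le\frac{\bar q}2+12\,\bar q^{3/2}+\frac52E_*\rho^2.$$

Together with (B3), this proves (B1). ∎

*Proof of the second inequality of Proposition 3.* Apply Lemma 7 with $\nu=\nu_k$, and average over the first $k$ equations. Since $\bar q^2\le\langle q^2\rangle$, the Cauchy–Schwarz inequality gives $E\bar q^{3/2}\le(Eq_k\cdot Eq_k^2)^{1/2}$. By (A1) and (A3),

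$$\Delta_{k+1}-\Delta_k\le\frac12Eq_k+12\,(Eq_k\cdot Eq_k^2)^{1/2}+5Eq_k^2+3pe^{-p/16}.$$

Uniformly for $k\le n$, Lemmas 5 and 6 give

$$Eq_k^2\le\frac{32}p+\frac{64n^2}{p^2}=o\Bigl(\frac np\Bigr),\qquad Eq_k\le\frac kp+o\Bigl(\frac np\Bigr).$$

Therefore $\Delta_{k+1}-\Delta_k\le k/2p+o(n/p)$. Summing over $1\le k<n$ and using $\Delta_1=0$, we obtain

$$\Delta_n(p)\le(1+o(1))\frac{n^2}{4p}.\qquad∎$$
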